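\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1}\quad}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\sc \Large Sharp Asymptotics for PCA-Kernel Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A kernel regression estimate built on the first $D$ empirical principal components of a Hilbert-valued sample is usually studied through the pseudo-estimate built on the true components. Biau and Mas stated the bound $\cO(\log(nh_n^2)/(nh_n^2))$ for the mean squared difference between the two, and used it to justify this substitution when $D>2$. We determine the actual size of the difference. If the distribution is differentiable along the principal directions, its mean square is $\tau^2/n+\sigma^2v_n$ to first order, with explicit constants. Here $v_n\asymp n^{-2}h_n^{-D-2}$ for continuous kernels and $v_n\asymp n^{-3/2}h_n^{-D-1}$ for kernels with a jump. We also obtain mixed normal limit laws. Without smoothness, the first term is replaced by $o(1/(nh_n^2))$, and this is optimal. As a result, the substitution is legitimate at almost every point for all $D\ge2$, whereas for $D=1$ there is a threshold at H\"older exponent $1/2$. For kernels with a jump, our results also correct the earlier bound.
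\end{abstract}

\section{Introduction}
Kernel smoothers are among the best understood nonparametric estimates (Gy\"orfi et al.\ \cite{GKKW}), but they need many observations near the point of interest, and these are lacking when the data are curves or long vectors. A standard remedy in functional data analysis is to measure distances only along a few principal axes (Ferraty and Vieu \cite{FV}).

To fix notation, let $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent copies of a pair $(\bX,Y)$ with values in $\mathcal F\times\R$, where $\mathcal F$ is a separable Hilbert space. The variable $\bX$ is centered, with law $\mu$ and covariance operator $\Gamma$. Let $\lambda_1\ge\lambda_2\ge\dots$ and $\be_1,\be_2,\dots$ be the eigenvalues and eigenvectors of $\Gamma$. Denote by $\Pi_D$ the orthogonal projector on the span of $\be_1,\dots,\be_D$, and by $\hat\Pi_D$ its analogue for $\Gamma_n=n^{-1}\sum_i\langle\bX_i,\cdot\rangle\bX_i$. The PCA-kernel estimate of $r^D(\bx)=\E[Y|\Pi_D\bX=\Pi_D\bx]$ is
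$$\hat r_n^D(\bx)=\frac{\sum_{i=1}^nY_iK\big(\|\hat\Pi_D(\bx-\bX_i)\|/h_n\big)}{\sum_{i=1}^nK\big(\|\hat\Pi_D(\bx-\bX_i)\|/h_n\big)},$$
with $0/0=0$. Each of its weights depends on the whole sample. The pseudo-estimate $r_n^D(\bx)$, in which $\Pi_D$ replaces $\hat\Pi_D$, cannot be computed but is covered by classical theory. The price of estimating the axes is therefore
$$\Delta_n=\hat r_n^D(\bx)-r_n^D(\bx).$$

This quantity was studied by Biau and Mas \cite{BM}. For bounded data, $D>2$, and a small ball probability that is regularly varying with index $D$, their Corollary 4.1 states that
\begin{equation}\label{old}
\E\Delta_n^2=\cO\left(\frac{\log(nh_n^2)}{nh_n^2}\right).
\end{equation}
The right-hand side is negligible against the variance $1/(nh_n^D)$ only when $D>2$. In density estimation, Delaigle and Hall \cite{DH} proved first-order equivalence for a single score. Bongiorno and Goia \cite{BG} allowed unbounded $\bX$, for Lipschitz kernels and densities with more than $\max(2,3D/2)$ derivatives. In finite dimension, Forzani et al.\ \cite{FRS} obtained $\Delta_n=o_{\PP}((nh_n^D)^{-1/2})$ for any root-$n$ consistent projection, when the kernel is $\mathcal C^2$ and the reduction is sufficient for the regression. The most precise result we know of is the expansion of Mammen et al.\ \cite{MRS} for local linear smoothing with generated covariates. It concerns finite-dimensional data, $\mathcal C^2$ kernels and twice differentiable models. For a root-$n$ first step, the orders $n^{-1/2}$ and $(n^2h_n^{D+2})^{-1/2}$ can be read from it, the second as an upper bound in probability and up to a factor $n^\varepsilon$. To our knowledge, neither the exact mean square of $\Delta_n$, nor the law of that second component, nor the smoothness needed for equivalence has been determined.

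The present paper answers these questions for fixed $D$ and an arbitrary $\mathcal F$. Under a first-order differentiability condition, Theorem \ref{main} gives, for every $D\ge1$,
\begin{equation}\label{new}
\E\Delta_n^2=\frac{\tau^2+o(1)}{n}+(c+o(1))\times
\begin{cases}n^{-2}h_n^{-D-2}&\text{if }K\text{ is continuous},\\ n^{-3/2}h_n^{-D-1}&\text{if }K\text{ has a jump},\end{cases}
\end{equation}
with explicit constants, together with limit laws. With no smoothness at all, the first term becomes $o(1/(nh_n^2))$ at almost every point. For continuous kernels this improves (\ref{old}) to $o(1/(nh_n^2))$ under weaker hypotheses than those of \cite{BM}, and it settles the case $D=2$. For kernels with a jump, such as the naive kernel, (\ref{old}) is not true in general. The second term in (\ref{new}) may exceed it, and an integrability condition on the design density is needed, whose critical exponent is $D/(D-1)$. For $D=1$, equivalence holds above H\"older exponent $1/2$ and may fail at $1/2$. The lower bounds are collected in Theorem \ref{lower}.

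Section 2 linearizes the projected distances. Section 3 compares the kernel sums by a leave-two-out argument, which requires no entropy bound. Section 4 deals with regression, and the longer proofs are gathered in Section 5.

\section{Asymptotics for projected distances}
The integer $1\le D<\dim\mathcal F$ is fixed, and the following conditions are in force throughout.

\medskip\noindent\textbf{Assumption Set M}
\begin{itemize}
\item[(\textbf{M}1)] $\E\bX=0$, $\E\|\bX\|^q<\infty$ for every $q>0$, and $Y$ is bounded.
\item[(\textbf{M}2)] $\lambda_D>\lambda_{D+1}$.
\end{itemize}
We identify the range of $\Pi_D$ with $\R^D$ and call $\mathcal F_\perp$ its orthogonal complement. For a given $\bx\in\mathcal F$, put
$$U=\Pi_D(\bX-\bx),\qquad W=(I-\Pi_D)(\bX-\bx),\qquad V=\|U\|.$$
The variables $U_i,W_i,V_i$ are defined likewise, and $\hat V_i=\|\hat\Pi_D(\bX_i-\bx)\|$. We write $\|\cdot\|_\infty$ for the operator norm, $\|\cdot\|_2$ for the norm of $L^2(\PP)$, and $\Rightarrow$ for convergence in law. Positive constants $C,c$ may depend on $\bx$, on $K$ and on the distribution. Inequalities are meant for $n$ large enough.

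Let $\mathcal H$ be the Hilbert space of Hilbert--Schmidt operators from $\mathcal F_\perp$ to $\R^D$. For $j\le D$ the operator $\lambda_jI-\Gamma$ is invertible on $\mathcal F_\perp$, so we may define
$$\beta(\bX)w=\sum_{j=1}^D\langle\bX,\be_j\rangle\,\big\langle\bX,(\lambda_jI-\Gamma)^{-1}w\big\rangle\,\be_j,\qquad B_n=\frac1{\sqrt n}\sum_{i=1}^n\beta(\bX_i).$$
The variable $\beta(\bX)\in\mathcal H$ is centered and $\|\beta(\bX)\|\le C\|\bX\|^2$. Hence $B_n\Rightarrow B$, a centered Gaussian element with the covariance of $\beta(\bX)$. By the Marcinkiewicz--Zygmund inequality in Hilbert spaces, every moment of $\|B_n\|$ and of $\sqrt n\|\Gamma_n-\Gamma\|_\infty$ is bounded in $n$.

The next lemma rests on the classical first-order expansion of $\hat\Pi_D$ (Dauxois et al.\ \cite{DPR}). It says that estimating the projector amounts to translating each $U_i$ by $B_nW_i/\sqrt n$.

\begin{lem}\label{lin}
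Let $L=n^{c_0}$ with $0<c_0<1/2$, and
$$\mathcal A_n=\Big\{\sqrt n\|\Gamma_n-\Gamma\|_\infty\le L,\ \|B_n\|\le L,\ \|\bx\|+\max_{i\le n}\|\bX_i\|\le L\Big\}.$$
Then $\PP(\mathcal A_n^c)=\cO(n^{-q})$ for every $q$ and, on $\mathcal A_n$,
$$\max_{i\le n}\Big|\hat V_i-\big\|U_i+B_nW_i/\sqrt n\big\|\Big|\le CL^3/n.$$
\end{lem}
\pf{Lemma \ref{lin}}The first claim is Markov's inequality. Take a fixed contour which separates $\lambda_1,\dots,\lambda_D$ from the rest of the spectrum of $\Gamma$. On $\mathcal A_n$ it encloses exactly the first $D$ eigenvalues of $\Gamma_n$, and a Neumann series gives
$$\hat\Pi_D-\Pi_D=\frac1{2\pi \mathrm i}\oint(zI-\Gamma)^{-1}(\Gamma_n-\Gamma)(zI-\Gamma)^{-1}\,dz+\cO(L^2/n)$$
in operator norm. In particular $d=\|\hat\Pi_D-\Pi_D\|_\infty\le CL/\sqrt n$. For $w\in\mathcal F_\perp$, the map $z\mapsto(zI-\Gamma)^{-1}w$ is holomorphic inside the contour. Taking residues, we get
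$$\|\Pi_D\hat\Pi_Dw-B_nw/\sqrt n\|\le CL^2\|w\|/n.$$
For $u\in\R^D$, the vector $u-\Pi_D\hat\Pi_Du=\Pi_D(\hat\Pi_D-\Pi_D)^2u$ has norm at most $d^2\|u\|$. Finally, $y=\hat\Pi_D(u+w)$ satisfies $\|y\|^2-\|\Pi_Dy\|^2=\|(\hat\Pi_D-\Pi_D)y\|^2$, so that $0\le\|y\|-\|\Pi_Dy\|\le d^2\|y\|$. It remains to apply these three bounds to $(u,w)=(U_i,W_i)$.\qed

\section{Sharp equivalencies for kernel sums}
Let $F(t)=\PP(V\le t)$. We denote by $\gamma_D$ the volume of the unit ball of $\R^D$, and by $\Theta$ a uniform vector on the unit sphere.

\medskip\noindent\textbf{Assumption Set K}
\begin{itemize}
\item[(\textbf{K}1)] $K$ is nonnegative, vanishes on $(1,\infty)$, and is $\mathcal C^1$ on $[0,1]$.
\item[(\textbf{K}2)] $D\int_0^1t^{D-1}K(t)\,dt=1$.
\end{itemize}
\noindent\textbf{Assumption Set H}
\begin{itemize}
\item[(\textbf{H}1)] $h_n\to0$ and $nF(h_n)/\log n\to\infty$.
\item[(\textbf{H}2)] $nh_n^2\ge n^{a}$ for some $a\in(0,1)$ and all large $n$.
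\end{itemize}
Condition \textbf{K}2 is a normalization, which leaves the regression estimates unchanged. Condition \textbf{H}2 is automatic in the framework of \cite{BM}. Indeed, if $F$ is regularly varying with index $D\ge3$, then $F(t)\le t^{5/2}$ near $0$, and \textbf{H}1 gives $nh_n^2\ge n^{1/5}$.

We next describe the points at which we work. Call $\bx$ \emph{ball-regular} if $F>0$ on $(0,\infty)$ and there is a probability $\nu$ on $\mathcal F_\perp\times\R$ such that, as $t\downarrow0$,
$$\mathcal L\big(U/t,(W,Y)\,\big|\,V\le t\big)\Rightarrow\text{Unif(unit ball)}\otimes\nu,\qquad\E[\|W\|^4\,|\,V\le t]=\cO(1).$$
This implies $F(st)/F(t)\to s^D$ for all $s>0$. Call $\bx$ \emph{sphere-regular} if $V$ has near $0$ a density $F'(t)\sim ct^{D-1}$ and, for some version of the conditional laws,
$$\mathcal L\big(U/t,(W,Y)\,\big|\,V=t\big)\Rightarrow\mathcal L(\Theta)\otimes\nu,\qquad\E[\|W\|^4\,|\,V=t]=\cO(1).$$
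By integration in $t$, a sphere-regular point is ball-regular.

\medskip\noindent\textbf{Assumption Set R}
\begin{itemize}
\item[(\textbf{R}1)] $\bx$ is ball-regular if $K(1)=0$, and sphere-regular if $K(1)>0$.
\end{itemize}
Both properties hold if $U$ has a density that is continuous and positive at $0$, and $\mathcal L(W,Y|U=u)$ is weakly continuous at $0$ with locally bounded fourth moments. No continuity is needed at typical points, as the following lemma shows. Its proof is in Section 5.

\begin{lem}\label{ae}
\begin{itemize}
\item[$(i)$] Suppose that $F$ is regularly varying at $0$ with index $D$ for $\mu$-almost all $\bx$, as is the case when $\Pi_D\bX$ has a density. Then $\mu$-almost every $\bx$ is ball-regular.
\item[$(ii)$] If $D\ge2$ and $\Pi_D\bX$ has a density in $L^p(\R^D)$ for some $p>D/(D-1)$, then $\mu$-almost every $\bx$ is sphere-regular.
\end{itemize}
In both cases $\nu$ is the conditional law of $(W,Y)$ given $\Pi_D\bX=\Pi_D\bx$.
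\end{lem}

Smoothness is optional, and improves the rates. Suppose that $U$ has a density $f$ near $0$, with $f(0)>0$. For an affine function $\psi:\R\to\R$, consider the signed measures on $\mathcal F_\perp$ and the norm
$$\pi_u^\psi(dw)=f(u)\,\E\big[\psi(Y)\one_{\{W\in dw\}}\,\big|\,U=u\big],\qquad\|\pi\|_*=\int(1+\|w\|)^2\,|\pi|(dw).$$
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$.

\medskip\noindent\textbf{Assumption Set S} (for every affine $\psi$, with $\|\pi_0^\psi\|_*<\infty$, as $u\to0$)
\begin{itemize}
\item[(\textbf{S}1)] $\|\pi_u^\psi-\pi_0^\psi\|_*=\cO(\omega(\|u\|))$ for a given modulus $\omega$.
\item[(\textbf{S}2)] $\|\pi_u^\psi-\pi_0^\psi-\sum_{j\le D}u_j\dot\pi_j^\psi\|_*=o(\|u\|)$ for some $\dot\pi_j^\psi$ of finite norm.
\end{itemize}
For instance, \textbf{S}2 holds by dominated convergence if $U$ and $W$ are independent, $f$ is differentiable at $0$, and $\E[Y|U=u,W=w]$ is differentiable in $u$ with bounded gradient.

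We can now introduce the rates and constants. Let $\alpha=2$ if $K(1)=0$ and $\alpha=1$ otherwise, and set
$$\kappa_n=\frac1{\sqrt n\,h_n},\qquad v_n=\frac{\kappa_n^\alpha}{nF(h_n)},\qquad
c_K=\begin{cases}\int_0^1K'(t)^2t^{D-1}dt&\text{if }\alpha=2,\\ DK(1)^2\,\E|\Theta_1|&\text{if }\alpha=1.\end{cases}$$
For $b\in\mathcal H$, let
$$Q_\psi(b)=c_K\int\psi(y)^2\|bw\|^\alpha\,\nu(dw,dy),\qquad\sigma_\psi^2=\E Q_\psi(B),$$
and, under \textbf{S}2,
$$\ell_\psi(b)=-\frac1{f(0)}\sum_{j=1}^D\int\langle bw,\be_j\rangle\,\dot\pi_j^\psi(dw),\qquad\tau_\psi^2=\E\ell_\psi(B)^2.$$
We treat three cases at once. The symbol $\varrho_n$ stands for a deterministic sequence, not always the same, such that
$$\varrho_n=\begin{cases}o(\kappa_n)&\text{with no smoothness assumption},\\ \cO(\omega(h_n)\kappa_n)&\text{under \textbf{S}1},\\ o(n^{-1/2})&\text{under \textbf{S}2}.\end{cases}$$
In the first two cases we set $\ell_\psi=0$. Since $n^{-1/2}=h_n\kappa_n$ and $h_n=\cO(\omega(h_n))$, a sequence which is $o(n^{-1/2})$ qualifies as $\varrho_n$ in all three cases.

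The central result of this section concerns
$$T_n^\psi=\frac1{nF(h_n)}\sum_{i=1}^n\psi(Y_i)\big[K(\hat V_i/h_n)-K(V_i/h_n)\big].$$
Below, $\mathcal N$ is a standard normal variable independent of $B$.

\begin{pro}\label{sums}
Let Assumption Sets $\mathbf K$, $\mathbf H$ and $\mathbf R$ hold, let $\psi$ be affine, and write $T_n^\psi=\ell_\psi(B_n)/\sqrt n+N_n^\psi$. In each of the three cases,
$$\|N_n^\psi\|_2=(\sigma_\psi+o(1))\sqrt{v_n}+\varrho_n.$$
Suppose in addition that $\mathbf S2$ holds, that $\liminf nv_n>0$ and, if $\alpha=1$, that $nF(h_n)\kappa_n\to\infty$. Then
$$\big(B_n,N_n^\psi/\sqrt{v_n}\big)\Rightarrow\big(B,Q_\psi(B)^{1/2}\mathcal N\big).$$
\end{pro}
\pf{Proposition \ref{sums}}The notation of this proof is kept in Section 5. Abbreviate $h=h_n$, $\kappa=\kappa_n$, $F=F(h_n)$, and let
$$L=n^{a/10},\qquad\eta=L^4\kappa/\sqrt n.$$
By \textbf{H}2 we have $\kappa\le L^{-5}$, so $\kappa L^2\to0$ and $\eta=o(n^{-1/2})=o(\kappa)$. Let $[b]$ be the projection of $b\in\mathcal H$ on the closed ball of radius $L$. With $Z=(\bX,Y)$, define for deterministic $b$
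\begin{align*}
t_n(b,Z)&=\big\|U/h+\kappa[b]W\big\|,\\
\zeta_n(b,Z)&=\psi(Y)\big[K(t_n(b,Z))-K(V/h)\big]\one_{\{\|W\|\le L\}},\\
m_n(b)&=\E\zeta_n(b,Z),\qquad G_n(b)=\textstyle\sum_{i=1}^n[\zeta_n(b,Z_i)-m_n(b)],\\
p_n(b)&=K(1)\,\PP\big(|t_n(b,Z)-1|\le\eta,\ \|W\|\le L\big).
\end{align*}

Let $\tilde B_n=n^{-1/2}\sum_i\beta(\bX_i)\one_{\{\|\bX_i\|\le L\}}$, and let $\tilde B_n^{ij}$ be this sum without its terms $i$ and $j$. Each term has norm at most $\delta_n/2$, with $\delta_n=CL^2/\sqrt n$. By \textbf{M}1, $\tilde B_n-B_n$ and $\tilde B_n^{12}-B_n$ tend to $0$ in every $L^q(\PP)$, $q<\infty$. Suppose that measurable functions $g_n$ satisfy $|g_n(b)|\le C(1+\|b\|)^C$, and that $g_n(b_n)\to g(b)$ whenever $b_n\to b$. The extended continuous mapping theorem \cite[Theorem 1.11.1]{VW} and uniform integrability then give
\begin{equation}\label{cmt}
\E g_n(\tilde B_n)\to\E g(B)\quad\text{and}\quad\E g_n(\tilde B_n^{12})\to\E g(B).
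\end{equation}

The function $K_0=K-K(1)\one_{[0,1]}$ is Lipschitz on $[0,\infty)$. Hence, if $|s-t|\le d\le1/2$,
\begin{equation}\label{ker}
|K(s)-K(t)|\le Cd\,\one_{\{t\le3/2\}}+K(1)\one_{\{|t-1|\le d\}}.
\end{equation}
When $\|W\|\le L$ we have $|t_n(b,Z)-V/h|\le\kappa L^2$. So changing $t_n(b,Z)$ by at most $\eta$ changes $\zeta_n(b,Z)$ by at most
$$e_n(b,Z)=C\big[\eta\one_{\{V\le2h\}}+K(1)\one_{\{|t_n(b,Z)-1|\le\eta,\ \|W\|\le L\}}\big].$$
When $\|W\|\le L$, moving $b$ by at most $\delta_n$ moves $t_n(b,Z)$ by at most $\kappa\delta_nL\le\eta/2$. The decoupling Lemma \ref{dec} therefore applies to $\zeta_n$, $e_n$ and $\tilde B_n$. Its error term $\mathcal E_n$ satisfies
$$\mathcal E_n^2\le C\big[n\eta^2F+n\E p_n(\tilde B_n^{12})+n^2\eta^2F^2+n^2\E p_n(\tilde B_n^{12})^2\big].$$
By Lemma \ref{loc} and (\ref{cmt}), $\E p_n(\tilde B_n^{12})=o(F\kappa)$, and $p_n=0$ if $\alpha=2$. Thus
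\begin{equation}\label{err}
\frac{\mathcal E_n}{nF}\le o\big(\sqrt{v_n}+n^{-1/2}\big)+\frac CF\|p_n(\tilde B_n^{12})\|_2.
\end{equation}

On $\mathcal A_n$ we have $[\tilde B_n]=B_n$, and Lemma \ref{lin} gives $|\hat V_i/h-t_n(\tilde B_n,Z_i)|\le\eta/2$. Both $\hat V_i/h$ and $t_n(\tilde B_n,Z_i)$ are then within $\eta$ of $t_n(\tilde B_n^{ij},Z_i)$, for every $j\ne i$. So, on $\mathcal A_n$, the $i$-th summand of $nFT_n^\psi$ differs from $\zeta_n(\tilde B_n,Z_i)$ by at most $2e_n(\tilde B_n^{ij},Z_i)$. The complement of $\mathcal A_n$ contributes $\cO(1/n)$ in $L^2(\PP)$, because the summands are bounded, $1/F\le n$ and $\PP(\mathcal A_n^c)=\cO(n^{-4})$. Lemma \ref{dec}$(i)$ now yields
\begin{equation}\label{exp}
\Big\|T_n^\psi-\frac{m_n(\tilde B_n)}F-\frac{G_n(\tilde B_n)}{nF}\Big\|_2\le\frac{2\mathcal E_n}{nF}+\cO(1/n).
\end{equation}
Next, by Lemma \ref{loc}, we may use (\ref{cmt}) with $g_n(b)=\mathrm{Var}\,\zeta_n(b,Z)/(F\kappa^\alpha)$ and $g=Q_\psi$. Lemma \ref{dec}$(ii)$ then gives
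\begin{equation}\label{var}
\Big|\frac{\|G_n(\tilde B_n)\|_2}{nF}-\sigma_\psi\sqrt{v_n}\Big|\le\frac{10\,\mathcal E_n}{nF}+o(\sqrt{v_n}).
\end{equation}
Finally,
$$\big\|m_n(\tilde B_n)/F-\ell_\psi(B_n)/\sqrt n\big\|_2+\|p_n(\tilde B_n^{12})\|_2/F=\varrho_n.$$
In the first case this follows from Lemma \ref{loc} and (\ref{cmt}). In the other two it follows from Lemma \ref{smooth}, since $[\tilde B_n]-B_n\to0$ in $L^2(\PP)$. Together with (\ref{err})--(\ref{var}), this proves the first assertion.

Under the additional hypotheses, $\mathcal E_n/(nF)=o(\sqrt{v_n})$ and $\|N_n^\psi-G_n(\tilde B_n)/(nF)\|_2=o(\sqrt{v_n})$. The second assertion then follows from Lemma \ref{clt}.\qed

The choice $\psi=1$ covers density estimation. The PCA-kernel density estimate $(n\gamma_Dh_n^D)^{-1}\sum_iK(\hat V_i/h_n)$ differs from its pseudo-estimate by $T_n^1F(h_n)/(\gamma_Dh_n^D)$, and the proof of Theorem \ref{main} below shows that its conclusions hold for $T_n^1$, with the constants attached to $\psi=1$.

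\section{Regression analysis}
From now on $\psi(y)=y-r_\bx$, where $r_\bx=\int y\,d\nu$. In the situations of Lemma \ref{ae}, $r_\bx=r^D(\bx)$. We drop the index $\psi$ from $Q,\sigma,\ell,\tau$. The passage from sums to ratios is provided by the next lemma, proved in Section 5.

\begin{lem}\label{ratio}
Let Assumption Sets $\mathbf K$ and $\mathbf H$ hold and let $\bx$ be ball-regular. For every $\varepsilon>0$, outside an event of probability $\cO(n^{-4})$,
$$|\Delta_n-T_n^\psi|\le\varepsilon\big(|T_n^\psi|+|T_n^1|\big)\quad\text{and}\quad|T_n^\psi|+|T_n^1|\le\varepsilon.$$
In particular, $\Delta_n\to0$ almost surely.
\end{lem}

\begin{theo}\label{main}
Let $D\ge1$, and let Assumption Sets $\mathbf K$, $\mathbf H$ and $\mathbf R$ hold.
\begin{itemize}
\item[$(i)$] With no further assumption,
$$\E\Delta_n^2=(\sigma^2+o(1))\,v_n+o\Big(\frac1{nh_n^2}\Big).$$
\item[$(ii)$] Under $\mathbf S1$,
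$$\E\Delta_n^2=\cO\Big(v_n+\frac{\omega(h_n)^2}{nh_n^2}\Big).$$
\item[$(iii)$] Under $\mathbf S2$,
$$\E\Delta_n^2=(\sigma^2+o(1))\,v_n+\frac{\tau^2+o(1)}n.$$
\item[$(iv)$] Under $\mathbf S2$, if $nv_n\to v\in[0,\infty)$, then
$$\sqrt n\,\Delta_n\Rightarrow\ell(B)+\sqrt{vQ(B)}\,\mathcal N.$$
If instead $nv_n\to\infty$ and, in case $K(1)>0$, $nh_n^{2D-2}\to\infty$, then
$$\Delta_n/\sqrt{v_n}\Rightarrow\sqrt{Q(B)}\,\mathcal N.$$
\end{itemize}
\end{theo}
\pf{Theorem \ref{main}}Since $|\Delta_n|\le C$ and $|T_n^\psi|\le Cn$, Lemma \ref{ratio} implies
\begin{equation}\label{red}
\|\Delta_n-T_n^\psi\|_2\le o(1)\big(\|T_n^\psi\|_2+\|T_n^1\|_2\big)+\cO(1/n).
\end{equation}
Statements $(i)$ and $(ii)$ follow from Proposition \ref{sums}, applied to $\psi$ and to $1$. Under \textbf{S}2 the same argument gives
$$\big\|\Delta_n-\ell(B_n)/\sqrt n-N_n^\psi\big\|_2=o\big(\sqrt{v_n}+n^{-1/2}\big).$$
Moreover $\E\ell(B_n)^2=\tau^2$, and $F(h_n)\sim\gamma_Df(0)h_n^D$.

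Passing to subsequences, we may assume in $(iii)$ that $nv_n\to v\in[0,\infty]$. If $v=0$, the term $N_n^\psi$ is negligible, and both $(iii)$ and $(iv)$ follow. If $v=\infty$, the linear term is negligible, and both follow from Proposition \ref{sums} because $nF(h_n)\kappa_n\asymp\sqrt n\,h_n^{D-1}$.

Let now $0<v<\infty$. If $\alpha=1$, then $nF(h_n)\kappa_n=h_n^{-2}/(nv_n)\to\infty$. So the joint convergence in Proposition \ref{sums} holds for both types of kernel, which proves $(iv)$. The product $\ell(B_n)N_n^\psi/\sqrt{v_n}$ is bounded in $L^{4/3}(\PP)$. Its expectation therefore tends to $\E[\ell(B)Q(B)^{1/2}\mathcal N]=0$, which proves $(iii)$.\qed

As an example, let $\bX$ be Gaussian and $Y=r^D(\bX)+\varepsilon$. Here $r^D$ is a bounded $\mathcal C^1$ function of the first $D$ scores, and $\varepsilon$ is bounded, centered and independent of $\bX$. Then \textbf{R}1 and \textbf{S}2 hold at every $\bx$. With $x_k=\langle\bx,\be_k\rangle$ and $c_{jk}=\lambda_j\lambda_k/(\lambda_j-\lambda_k)^2$, a continuous kernel gives
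$$\tau^2=\sum_{j\le D<k}c_{jk}\,\big(\partial_jr^D(\bx)\big)^2x_k^2,\qquad\sigma^2=c_K\,\E\varepsilon^2\sum_{j\le D<k}c_{jk}(\lambda_k+x_k^2).$$
More generally, under \textbf{S}2, a continuous kernel and the usual bandwidth $h_n\asymp n^{-1/(2s+D)}$, $s\ge1$, give $\E\Delta_n^2=\cO(1/n)$ in every dimension $D$. The bound (\ref{old}) is larger by a factor of order $n^{2/(2s+D)}\log n$.

Combining Theorem \ref{main} with Lemma \ref{ae}, and noting that $v_n=o(1/(nF(h_n)))$, and that $v_n=o(\kappa_n^2)$ when $\alpha=2$, we obtain the following.

\begin{cor}\label{equiv}
Let Assumption Sets $\mathbf K$ and $\mathbf H$ hold.
\begin{itemize}
\item[$(i)$] If $K(1)=0$ and $F$ is regularly varying with index $D$ for $\mu$-almost all $\bx$, then $nh_n^2\,\E\Delta_n^2\to0$ for $\mu$-almost all $\bx$.
\item[$(ii)$] Let $D\ge2$ and let $\Pi_D\bX$ have a density. If $K(1)>0$, suppose that this density is in $L^p$ for some $p>D/(D-1)$. Then $nh_n^D\,\E\Delta_n^2\to0$ for $\mu$-almost all $\bx$.
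\item[$(iii)$] If $D=1$, and $\mathbf R1$ and $\mathbf S1$ hold with $\omega(t)=o(\sqrt t)$, then $nh_n\,\E\Delta_n^2\to0$.
\end{itemize}
\end{cor}

We turn to optimality. Call a distribution \emph{elementary} if $\mathcal F=\R^{D+1}$, $\bX$ is bounded and centered, $\lambda_1>\dots>\lambda_{D+1}$, $\Pi_D\bX$ has a density, $Y$ is bounded and $r^D\equiv1$. Such distributions satisfy all the hypotheses that \cite{BM} places on $(\bX,Y)$.

\begin{theo}\label{lower}
\begin{itemize}
\item[$(i)$] Let $K$ satisfy Assumption Set $\mathbf K$. Let $h_n\to0$ satisfy $\mathbf H2$ and $nh_n^D/\log n\to\infty$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is an elementary distribution, with $\Pi_D\bX$ uniform on a box, such that at $\mu$-almost all $\bx$ conditions $\mathbf R1$ and $\mathbf S1$ hold and
$$\limsup_{n\to\infty}\frac{\E\Delta_n^2}{v_n+\omega(h_n)^2/(nh_n^2)}>0.$$
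There is another one, with the same design, for which $\E\Delta_n^2\sim\sigma^2v_n$ and $\sigma>0$ at $\mu$-almost all $\bx$.
\item[$(ii)$] Let $D\ge2$, $1\le p<D/(D-1)$, $K=\one_{[0,1]}$ and $h_n=n^{-1/(2D)}$. There are $\theta<1$ and an elementary distribution, with density in $L^p$, such that $\limsup_n(nh_n^2)^\theta\,\E\Delta_n^2>0$ at $\mu$-almost all $\bx$.
\end{itemize}
\end{theo}

Thus Theorem \ref{main}$(ii)$ is sharp. Since $\omega$ may tend to $0$ arbitrarily slowly, the term $o(1/(nh_n^2))$ in Theorem \ref{main}$(i)$ is sharp too. For $D=1$, equivalence fails with $\omega(t)=\sqrt t$. With $\omega(t)=t^s$ and $s<1/2$, the estimate does not even attain the rate $1/(nh_n)$ of the pseudo-estimate, although $r^D$ is constant.

Theorem \ref{lower} also shows that (\ref{old}) can fail for the naive kernel, in two ways. First, let $D\ge3$ and $h_n=n^{-c}$ with $1/(2D-2)<c<1/D$. Then $v_n\asymp n^{-3/2}h_n^{-D-1}$ exceeds (\ref{old}) by a power of $n$. This term comes from the variance of the number of observations near the boundary of the window, which is omitted in the proof of Lemma 5.5 of \cite{BM}. Second, by part $(ii)$, regular variation does not sufficiently control the mass of thin shells, and the exponent $D/(D-1)$ in Lemma \ref{ae} cannot be lowered.

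We do not treat the endpoint $p=D/(D-1)$. When $K(1)>0$, $D\ge2$ and $nh_n^{2D-2}$ stays bounded, we obtain the mean square of $\Delta_n$ but not its limit law.

\section{Proofs}
\subsection{Proof of Lemma \ref{ae}}
Let $\mu_D$ be the law of $\Pi_D\bX$, and let $\nu_z$ be the law of $((I-\Pi_D)\bX,Y)$ given $\Pi_D\bX=z$. Take a countable convergence-determining family of bounded continuous functions on $\mathcal F_\perp\times\R$. Add to it the functions $1$ and $\|w\|^4$, and call the result $\Phi$. We write $z=\Pi_D\bx$. The variables $W$ and $(I-\Pi_D)\bX$ differ only by a translation.

$(i)$ By the Besicovitch differentiation theorem \cite[Chapter 2]{Mat}, for $\mu_D$-almost all $z$ and all $\varphi\in\Phi$,
\begin{equation}\label{bes}
\E\big[\,|\nu_{z+U}(\varphi)-\nu_z(\varphi)|\ \big|\ V\le t\big]\to0\quad\text{as }t\downarrow0.
\end{equation}
This gives the moment bound and the convergence of the conditional law of $(W,Y)$. The joint conditional laws of $U/t$ and $(W,Y)$ are thus tight, and by (\ref{bes}) each of their limit points is a product measure. It remains to identify the first factor.

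A tangent measure of $\mu_D$ at $z$ is a nonzero vague limit of measures $c_i\,\mu_D(z+t_i\,\cdot)$, with $c_i>0$ and $t_i\downarrow0$. We use the following theorem of Preiss \cite{Pre}, see \cite[Theorem 14.16]{Mat}: for $\mu_D$-almost all $z$, if $m$ is a tangent measure at $z$ and $y$ is in its support, then $m(y+\cdot)$ is a tangent measure at $z$.

By regular variation, each tangent measure at $z$ gives the balls $\mathcal B(0,s)$ a mass proportional to $s^D$. Also, the family $\mu_D(z+t\,\cdot)/F(t)$ is vaguely relatively compact as $t\downarrow0$. Let $m$ be a limit point, so that $m(\mathcal B(0,s))=s^D$. For $y$ in the support of $m$ we get $m(\mathcal B(y,s))=c_ys^D$ for all $s$, and letting $s\to\infty$ shows that $c_y=1$. Hence $m$ is absolutely continuous, with density $1/\gamma_D$ on its support. As $m(\mathcal B(0,s))=s^D$, the density equals $1/\gamma_D$ almost everywhere. So the first factor is uniform.

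$(ii)$ The spherical maximal theorem of Stein \cite{Ste} ($D\ge3$) and Bourgain \cite{Bou} ($D=2$) states that $g\mapsto\sup_{t>0}\E|g(\cdot+t\Theta)|$ is bounded on $L^{p'}(\R^D)$ for $p'>D/(D-1)$. By density of compactly supported continuous functions, if moreover $p'<\infty$, each Borel $g\in L^{p'}$ satisfies
$$\E|g(z+t\Theta)-g(z)|\to0\quad\text{for almost all }z.$$
Let $f_D$ be the density of $\mu_D$. We may assume $p<\infty$, and we fix $p'\in(D/(D-1),p)$. For $\varphi\in\Phi$, the function $g_\varphi(z)=f_D(z)\nu_z(\varphi)$ satisfies
$$\int|g_\varphi|^{p'}dz=\int f_D(z)^{p'-1}|\nu_z(\varphi)|^{p'}\mu_D(dz)<\infty$$
by H\"older's inequality, since $\int f_D^{p-1}d\mu_D<\infty$ and $\nu_z(\varphi)$ has all moments under $\mu_D$. Take $z$ such that $f_D(z)>0$ and the above convergence holds for every $g_\varphi$. In polar coordinates, $\varphi=1$ shows that $F'(t)\sim D\gamma_Df_D(z)t^{D-1}$, and that $\mathcal L(U/t\,|\,V=t)$ tends to $\mathcal L(\Theta)$ in total variation. The other $\varphi$ give (\ref{bes}) with conditioning on $V=t$. We conclude as in $(i)$.

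\subsection{Proof of Lemma \ref{ratio}}
Let $S_n=\sum_iK(V_i/h)$ and $\hat S_n=\sum_iK(\hat V_i/h)=S_n+nFT_n^1$. When both are positive,
\begin{equation}\label{id}
\Delta_n=\frac{nF}{\hat S_n}\Big[T_n^\psi-\frac{\sum_i\psi(Y_i)K(V_i/h)}{S_n}\,T_n^1\Big].
\end{equation}
On $\mathcal A_n$, Lemma \ref{lin} gives $|\hat V_i-V_i|\le d_nh$ with $d_n=C\kappa L^2\to0$. By (\ref{ker}), $|T_n^\psi|+|T_n^1|$ is then at most a constant times the first of the three quantities
$$\frac{\sum_i\big(d_n\one_{\{V_i\le2h\}}+\one_{\{|V_i-h|\le d_nh\}}\big)}{nF},\qquad\frac{S_n}{nF},\qquad\frac{\sum_i\psi(Y_i)K(V_i/h)}{nF}.$$
By ball-regularity, their expectations tend to $0$, $1$ and $0$. Each numerator is a sum of independent bounded terms with second moments $\cO(F)$. By Bernstein's inequality, each quantity deviates from its mean by more than a given constant with probability at most $2e^{-cnF}$, which is $\cO(n^{-4})$ by \textbf{H}1. The lemma follows from (\ref{id}) and the Borel--Cantelli lemma.

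\subsection{Proof of Theorem \ref{lower}}
Let $\mathcal R=\prod_{j\le D}(-l_j,l_j)$ with $l_1>\dots>l_D\ge2$. We take $\bX=(\xi,\varsigma)$, where $\varsigma$ is a symmetric random sign independent of $\xi$. The density of $\xi$ lives on $\mathcal R$, is even in each coordinate, and is close enough to the uniform density in $L^1$ that $\E\xi_1^2>\dots>\E\xi_D^2>1$. Then $\Pi_D\bX=\xi$, $\mathcal H=\R^D$, and $\beta(\bX)=(\xi_j\varsigma/(\lambda_j-1))_{j\le D}$. So $B$ is nondegenerate. At $\bx=(z,\varsigma_0)\in\mathcal R\times\{-1,1\}$, the variable $W$ equals $0$ or $-2\varsigma_0$, each with probability $1/2$.

\medskip\noindent\textbf{Proof of $(i)$}\quad Let $\xi$ be uniform. Choose a decreasing subsequence $H_j=h_{n_j}$ so sparse that
\begin{equation}\label{lac}
\sum_{i>j}\omega(H_i)=o(\omega(H_j)),\qquad\sum_{i<j}\frac{\omega(H_i)}{H_i}=o\Big(\frac{\omega(H_j)}{H_j}\Big),
\end{equation}
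and set $g(t)=\sum_i\omega(H_i)\sin(t/H_i)$. If $H_{j+1}<d\le H_j$, then
$$|g(t+d)-g(t)|\le Cd\,\omega(H_j)/H_j+C\omega(H_{j+1})\le C\omega(d)$$
by concavity. Let $Y=Y'+Y''$, where $Y'=1+\varsigma g(\xi_1)$ and $Y''$ is a further independent symmetric sign. Every $\bx\in\mathcal R\times\{-1,1\}$ is sphere-regular and satisfies \textbf{S}1, for each of these three responses.

Write $\Delta_n=\Delta_n'+\Delta_n''$ accordingly. Given the design, $\Delta_n'$ is constant and $\Delta_n''$ is centered, so the two are orthogonal. For $Y''$, condition \textbf{S}2 holds with $\ell=0$ and $\sigma>0$, and Theorem \ref{main}$(iii)$ gives
\begin{equation}\label{noise}
\E(\Delta_n'')^2=(\sigma^2+o(1))v_n+o(1/n).
\end{equation}

Consider now $Y'$, for which $\psi(Y')=\varsigma g(\xi_1)$. As $\pi_u^1$ is constant near $0$, Lemma \ref{smooth} gives $p_n(b)/F\le o(n^{-1/2})(1+\|b\|)$. Also $\|T_n^1\|_2=\cO(\sqrt{v_n}+n^{-1/2})$ by Proposition \ref{sums}, since $T_n^1$ does not involve the response. From (\ref{err})--(\ref{var}) and (\ref{red}) we obtain
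$$\|\Delta_n'\|_2\ge\frac{\|m_n(\tilde B_n)\|_2}{2F}-C\big(\sqrt{v_n}+n^{-1/2}\big).$$
With $k(u)=K(\|u\|)$ and $\|b\|\le L$,
$$\frac{m_n(b)}F=-\frac{\varsigma_0}{2\gamma_D}\int g(z_1+hu_1)\big[k(u-2\varsigma_0\kappa b)-k(u)\big]du.$$
The $i$-th term of $g$ contributes at most $C\omega(H_i)\kappa\|b\|\min(1,h/H_i)$ in absolute value. The first of these two bounds comes from (\ref{ker}), and the second from moving the translation onto the sine. For $n=n_j$, the $j$-th term contributes
$$-\frac{\varsigma_0\hat k}{2\gamma_D}\,\omega(h)\big[\sin(z_1/h+2\varsigma_0\kappa b_1)-\sin(z_1/h)\big],\qquad\hat k=\int k(u)\cos u_1\,du>0.$$
By (\ref{lac}), along $n=n_j$ and uniformly in $\|b\|\le L$,
$$m_n(b)/F=-\omega(h)\kappa\big[\gamma_D^{-1}\hat k\,b_1\cos(z_1/H_j)+o(1)\|b\|\big].$$
For every bounded Borel set $E$, the Riemann--Lebesgue lemma shows that $\int_E\cos^2(t/H_j)\,dt$ tends to half the measure of $E$. Hence $\limsup_j|\cos(z_1/H_j)|>0$ for almost all $z$. Since $n^{-1/2}=o(\omega(h)\kappa)$, we get $\|\Delta_n'\|_2\ge c\,\omega(h)\kappa-C\sqrt{v_n}$ for infinitely many $n$. With (\ref{noise}) and orthogonality, this proves the first claim.

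For the second claim take the response $1+Y''$. We must check that the term $o(1/n)$ in (\ref{noise}) can be dropped. In this model $\bX$ is bounded, and $\pi_u^\psi$ is constant near $0$ for every affine $\psi$. The proof of Lemma \ref{smooth} then gives $m_n=0$ and $p_n\le C\eta F$. Hence, for $\psi$ and for $1$, the errors in (\ref{err})--(\ref{var}) are $o(\sqrt{v_n})+\cO(\eta)$. The terms $\cO(1/n)$ there and in (\ref{red}) are $o(\sqrt{v_n})$. If $\alpha=1$, then $\eta^2/v_n=L^8\kappa F$, and if $\alpha=2$, then $\eta^2/v_n=L^8F$. The proof of Proposition \ref{sums} is valid with any smaller positive power of $n$ in place of $L$, so the case $\alpha=1$ follows by taking $L=n^{a/20}$.

If $\alpha=2$, we compute directly. Given the design, the signs $Y_i''$ are orthonormal, so
$$\E(T_n^\psi)^2=\frac{\E[K(\hat V_1/h)-K(V_1/h)]^2}{nF^2}.$$
On $\mathcal A_n$, the bracket multiplied by $Y_1''$ differs from $\zeta_n(\tilde B_n^{12},Z_1)$ by at most $C\eta\one_{\{V_1\le2h\}}$, and $\eta=o(\kappa)$. Lemma \ref{loc} and (\ref{cmt}) give $\E(T_n^\psi)^2\sim\sigma^2v_n$. By the proof of Lemma \ref{ratio}, $S_n/(nF)$ and $\hat S_n/(nF)$ are within any given distance of $1$, outside an event of probability $\cO(n^{-4})$ which depends only on the design. Off this event, the second term of (\ref{id}) has conditional mean square at most $C(T_n^1)^2/(nF)$. Its mean square is thus $o(v_n)$, since $\E(T_n^1)^2=o(\kappa^2)$ by Proposition \ref{sums}. So $\E\Delta_n^2\sim\sigma^2v_n$.\qed

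\noindent\textbf{Proof of $(ii)$}\quad Fix $\theta$ with $D(1-1/p)<\theta<1$. For a sequence $H_j\downarrow0$, let $t_j=H_j^D$, $\varepsilon_j=(t_j/H_j)^\theta$ and
$$g_j=\varepsilon_j(H_j/t_j)^D\sum_{y\in H_j\mathbb Z^D}\one_{\mathcal B(y,t_j)}.$$
Then $\|g_j\|_{L^p(\mathcal R)}\le C(t_j/H_j)^{\theta-D(1-1/p)}$. Let $H_j$ decrease so fast that the sum of these norms is as small as required above, and
\begin{equation}\label{lac2}
\sum_{i>j}\varepsilon_i=o(\varepsilon_j),\qquad\frac{t_j}{H_j}\,\sup\Big(1+\sum_{i<j}g_i\Big)=o(\varepsilon_j).
\end{equation}
Let $\xi$ have a density proportional to $1+\sum_jg_j$ on $\mathcal R$, and let $Y=1+\varsigma$.

Let $d_j$ be the distance from $z$ to $H_j\mathbb Z^D$. The set of $z$ such that $d_j\notin[H_j/8,H_j/4]$ for all $j\ge j_0$ has no Lebesgue density point. So, for almost every $z$, we have $d_j\in[H_j/8,H_j/4]$ for infinitely many $j$. We may also assume that $\bx$ is ball-regular and that $F(t)\asymp t^D$. For such $j$, large enough, choose $n$ with $d_j-3t_j\le h_n\le d_j-2t_j$. This is possible because $h_n\asymp H_j$ means $t_j\asymp n^{-1/2}$, while $h_n-h_{n+1}\le1/n$. Note that $\varepsilon_j\asymp\kappa^\theta$ and $nF\varepsilon_j\to\infty$.

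Let $\mathcal B_j$ be the ball of radius $t_j$ around the grid point nearest to $z$, and let $\vartheta$ be the unit vector pointing from $z$ to its center. For a large constant $R$, the event
$$\mathcal A_n\cap\{\|R\vartheta-2\varsigma_0B_n\|\le1\}$$
has probability bounded away from $0$. We work on this event. Every observation with $\xi_i\in\mathcal B_j$ has $V_i\ge h+t_j$. By Lemma \ref{lin}, it has $\hat V_i>h$ if $W_i=0$. If $W_i=-2\varsigma_0$, it has
$$\hat V_i\le h+4t_j-(R-2)/\sqrt n\le h.$$
The number $M$ of observations of this second kind is at least $cnF\varepsilon_j$, with probability tending to $1$.

Any other observation whose weight changes has $\xi_i\notin\mathcal B_j$ and $|V_i-h|\le3R/\sqrt n$. This region meets no other ball of $g_j$. Also, $g_i$ has mass $\cO(\varepsilon_ih^D)$ on $\mathcal B(z,2h)$ for $i>j$. By (\ref{lac2}), the region has probability $o(\varepsilon_jF)$, so it contains $o_{\PP}(M)$ observations. On our event, therefore,
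$$nFT_n^1=M(1+o_{\PP}(1)),\qquad nFT_n^\psi=-\varsigma_0M(1+o_{\PP}(1)).$$
By Lemma \ref{ratio}, $|\Delta_n|\ge c\kappa^\theta$ with probability bounded away from $0$ along this subsequence.\qed

\subsection{Some technical lemmas}
The first lemma is a stability computation of the kind used by Devroye and Wagner \cite{DW} for deleted estimates, and by Chen et al.\ \cite{CSA} to dispense with sample splitting. What matters for us is that the cross terms involve only the first moment of the envelope $e$. This is what makes indicator kernels tractable.

\begin{lem}\label{dec}
Let $Z,Z_1,\dots,Z_n$ be independent and identically distributed. Let $A=\sum_i\phi(Z_i)$, where $\phi$ takes values in $\mathcal H$ and $\|\phi\|\le\delta/2$. Let $A^i$ and $A^{ij}$ be this sum with the indicated terms removed. Let $\zeta$ and $e$ be bounded measurable functions such that
$$|\zeta(b',z)-\zeta(b,z)|\le e(b,z)\quad\text{whenever }\|b'-b\|\le\delta.$$
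Put $\zeta^\circ(b,z)=\zeta(b,z)-\E\zeta(b,Z)$, $\bar e(b)=\E e(b,Z)$ and
$$\mathcal E^2=n\,\E e(A^{12},Z)^2+n^2\,\E\bar e(A^{12})^2.$$
\begin{itemize}
\item[$(i)$] If $|R_i|\le e(A^{ij},Z_i)$ for all $i\ne j$, then $\|\sum_iR_i\|_2\le\mathcal E$.
\item[$(ii)$] $\big|\,\|\sum_i\zeta^\circ(A,Z_i)\|_2-\sqrt n\,\|\zeta^\circ(A,Z)\|_2\big|\le10\,\mathcal E$.
\end{itemize}
\end{lem}
\pf{Lemma \ref{dec}}For $i\ne j$, the variables $A^{ij},Z_i,Z_j$ are independent. Hence $\E R_i^2\le\E e(A^{12},Z)^2$ and $\E|R_iR_j|\le\E\bar e(A^{12})^2$, which proves $(i)$.

The function $\zeta^\circ$ has the envelope $e^\circ=e+\bar e$, whose error term is at most $2\mathcal E$. Since $|\zeta^\circ(A,z)-\zeta^\circ(A^i,z)|\le2e^\circ(A^{ij},z)$, we get
$$\Big\|\sum_i\big[\zeta^\circ(A,Z_i)-\zeta^\circ(A^i,Z_i)\big]\Big\|_2\le4\mathcal E,\qquad\sqrt n\,\|\zeta^\circ(A,Z)-\zeta^\circ(A^1,Z)\|_2\le4\mathcal E.$$
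Let $i\ne j$. Both $\zeta^\circ(A^j,Z_j)$ and $\zeta^\circ(A^{ij},Z_j)$ integrate to zero in $Z_j$, and $\zeta^\circ(A^{ij},Z_i)$ does not involve $Z_j$. The same holds with $i$ and $j$ exchanged. Therefore $\E[\zeta^\circ(A^i,Z_i)\zeta^\circ(A^j,Z_j)]$ equals
$$\E\big[\big(\zeta^\circ(A^i,Z_i)-\zeta^\circ(A^{ij},Z_i)\big)\big(\zeta^\circ(A^j,Z_j)-\zeta^\circ(A^{ij},Z_j)\big)\big].$$
In absolute value, this is at most $\E[e^\circ(A^{ij},Z_i)e^\circ(A^{ij},Z_j)]=4\E\bar e(A^{12})^2$. So the squares of $\|\sum_i\zeta^\circ(A^i,Z_i)\|_2$ and $\sqrt n\|\zeta^\circ(A^1,Z)\|_2$ differ by at most $4\mathcal E^2$, and these two numbers differ by at most $2\mathcal E$. Adding the three errors gives $(ii)$.\qed

In the remaining lemmas, Assumption Sets \textbf{K}, \textbf{H} and \textbf{R} hold, $\psi$ is any affine function, and the notation is that of the proof of Proposition \ref{sums}.

\begin{lem}\label{loc}
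For $j\in\{1,2,4\}$, uniformly in $b\in\mathcal H$,
$$\E|\zeta_n(b,Z)|^j\le CF\big(\kappa^j+K(1)\kappa\big)(1+\|b\|)^j,\qquad p_n(b)\le CF\kappa(1+\|b\|).$$
If $b_n\to b$ and $b'\in\mathcal H$, then $m_n(b_n)=o(F\kappa)$, $p_n(b_n)=o(F\kappa)$, and
$$\frac{\E[\zeta_n(b_n,Z)-\zeta_n(b',Z)]^2}{F\kappa^\alpha}\to Q_\psi(b-b').$$
\end{lem}
\pf{Lemma \ref{loc}}Write $\zeta_n(b,Z)=\psi(Y)[\kappa I_n(b)+K(1)J_n(b)]$, where, with $k_0(u)=K_0(\|u\|)$,
\begin{align*}
I_n(b)&=\kappa^{-1}\big[k_0(U/h+\kappa[b]W)-k_0(U/h)\big]\one_{\{\|W\|\le L\}},\\
J_n(b)&=\big[\one_{\{t_n(b,Z)\le1\}}-\one_{\{V\le h\}}\big]\one_{\{\|W\|\le L\}}.
\end{align*}

We have $|I_n(b)|\le C\|b\|\|W\|\one_{\{V\le2h\}}$, so $\E|I_n(b)|^j\le CF\|b\|^j$. The function $k_0$ is $\mathcal C^1$ off the origin and the unit sphere. Off this null set, $I_n(b_n)$, viewed as a function of $(U/h,W)$, converges along convergent sequences to $\langle\nabla k_0(u),bw\rangle$. Condition on $V\le2h$, and use ball-regularity and the extended continuous mapping theorem. The fourth moment bound supplies uniform integrability. We obtain
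\begin{align*}
F^{-1}\E[\psi(Y)I_n(b_n)]&\to\gamma_D^{-1}\iint\psi(y)\langle\nabla k_0(u),bw\rangle\,du\,d\nu=0,\\
F^{-1}\E\big[\psi(Y)^2(I_n(b_n)-I_n(b'))^2\big]&\to\gamma_D^{-1}\iint\psi(y)^2\langle\nabla k_0(u),(b-b')w\rangle^2du\,d\nu.
\end{align*}
If $\alpha=2$, the last limit equals $Q_\psi(b-b')$ by polar coordinates, and the proof is complete.

Let $\alpha=1$, so that $\bx$ is sphere-regular, and write $V=h(1+\kappa s)$. Each of the event $\{J_n(b)\ne0\}$ and the event defining $p_n(b)$ implies
$$|s|\le1+\|[b]W\|\le1+L^2.$$
Since $\kappa L^2\to0$, the density of $s$ is $DF\kappa(1+o(1))$ uniformly on this range. Given $s$ in this range, both events have probability at most $\min(1,C(1+\|b\|)^2/s^2)$, by Markov's inequality. Integrating in $s$ completes the uniform bounds. It also justifies dominated convergence in what follows.

Given a fixed $s$, the triple $\big((t_n(b_n,Z)-1)/\kappa,\,(t_n(b',Z)-1)/\kappa,\,Y\big)$ converges in law to
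$$\big(s+\langle\Theta,bw\rangle,\ s+\langle\Theta,b'w\rangle,\ y\big),$$
where $(w,y)$ has law $\nu$ and is independent of $\Theta$. For all but countably many $s$, the first two limit variables have no atom at $0$. As $\eta/\kappa\to0$, it follows that $p_n(b_n)=o(F\kappa)$. Next, for real $x,x'$, the function $s\mapsto\one_{\{s+x\le0\}}-\one_{\{s+x'\le0\}}$ has integral $x'-x$, and its square has integral $|x-x'|$. Hence
\begin{align*}
(F\kappa)^{-1}\E[\psi(Y)J_n(b_n)]&\to-D\int\psi(y)\,\E\langle\Theta,bw\rangle\,d\nu=0,\\
(F\kappa)^{-1}\E\big[\psi(Y)^2(J_n(b_n)-J_n(b'))^2\big]&\to D\,\E|\Theta_1|\int\psi(y)^2\|(b-b')w\|\,d\nu.
\end{align*}
The terms $\kappa I_n$ have second moment $\cO(F\kappa^2)=o(F\kappa)$, so they do not affect the limit of the second moment.\qed

\begin{lem}\label{smooth}
Under $\mathbf S1$ or $\mathbf S2$, uniformly in $b\in\mathcal H$,
$$\big|m_n(b)/F-\ell_\psi([b])/\sqrt n\big|\le\varrho_n(1+\|b\|),\qquad p_n(b)/F\le\varrho_n(1+\|b\|).$$
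The second bound uses the smoothness of $\pi_u^1$ only.
\end{lem}
\pf{Lemma \ref{smooth}}For $\|u\|\le2$, write $\pi_{hu}^\psi=\pi_0^\psi+h\sum_ju_j\dot\pi_j^\psi+\rho_u$ with $\|\rho_u\|_*\le\varepsilon_n$. Under \textbf{S}1 we take $\dot\pi_j^\psi=0$ and $\varepsilon_n=\cO(\omega(h))$. Under \textbf{S}2 we have $\varepsilon_n=o(h)$. In both cases $\varepsilon_n\kappa=\varrho_n$ and $F\sim\gamma_Df(0)h^D$. By Markov's inequality, for every $d>0$,
\begin{align}
&\int_{\|u\|\le2}|\rho_u|\big\{w:\big|\|u\|-1\big|\le d(1+\|w\|)\big\}\,du\notag\\
&\qquad\le\varepsilon_n\int_{\|u\|\le2}\min\Big(1,\frac{d^2}{(\|u\|-1)^2}\Big)du\le C\varepsilon_nd.\label{shell}
\end{align}
We use this with $d=\kappa(1+\|b\|)$. With $k(u)=K(\|u\|)$,
$$m_n(b)=h^D\int\int_{\|w\|\le L}\big[k(u+\kappa[b]w)-k(u)\big]\,\pi_{hu}^\psi(dw)\,du,$$
and the integrand vanishes for $\|u\|>2$. For every $y\in\R^D$,
$$\int[k(u+y)-k(u)]\,du=0,\qquad\int u_j[k(u+y)-k(u)]\,du=-\gamma_Dy_j.$$
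By Fubini's theorem, $\pi_0^\psi$ contributes nothing to $m_n(b)$. As $h\kappa=n^{-1/2}$, the measures $\dot\pi_j^\psi$ contribute $Fn^{-1/2}(\ell_\psi([b])+o(1)\|b\|)$. By (\ref{ker}) and (\ref{shell}), $\rho_u$ contributes $\cO(F\varepsilon_nd)$. This proves the first bound.

For $p_n(b)$, we use the same decomposition with $\psi=1$. For fixed $w$, the set of $u$ with $|\|u+\kappa[b]w\|-1|\le\eta$ has volume $\cO(\eta)$. So $\pi_0^1$ and the $\dot\pi_j^1$ contribute $\cO(F\eta)$, and $\eta=o(n^{-1/2})$. On that set $|\|u\|-1|\le d(1+\|w\|)$, so $\rho_u$ contributes $\cO(F\varepsilon_nd)$ by (\ref{shell}).\qed

\begin{lem}\label{clt}
Let $s_n=nF\sqrt{v_n}=(nF\kappa^\alpha)^{1/2}$. Under the additional hypotheses of Proposition \ref{sums},
$$\big(B_n,G_n(\tilde B_n)/s_n\big)\Rightarrow\big(B,Q_\psi(B)^{1/2}\mathcal N\big).$$
\end{lem}
\pf{Lemma \ref{clt}}Fix first $b_1,\dots,b_J\in\mathcal H$. Since $\zeta_n(0,\cdot)=0$, Lemma \ref{loc} and polarization show that the covariances of the $G_n(b_l)/s_n$ converge. The limits are the covariances of a centered Gaussian process $G$ on $\mathcal H$ with $G(0)=0$ and $\E[G(b)-G(b')]^2=Q_\psi(b-b')$. The Lyapunov ratio $n\E\zeta_n(b_l,Z)^4/s_n^4$ is $\cO(1/(nF))$ if $\alpha=2$ and $\cO(1/(nF\kappa))$ if $\alpha=1$, so it tends to $0$. By the Cauchy--Schwarz inequality, the covariance of $G_n(b_l)/s_n$ with a fixed linear form of $B_n$ is at most
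$$C\big(\E\|\beta(\bX)\|^2\one_{\{V\le2h\}}\big)^{1/2}\to0$$
in absolute value. As $(B_n)$ is tight, we conclude that
\begin{equation}\label{fidi}
\big(B_n,(G_n(b_l)/s_n)_{l\le J}\big)\Rightarrow\big(B,(G(b_l))_{l\le J}\big),
\end{equation}
with $G$ independent of $B$.

We pass to the random argument through a partition of unity. Let $\varepsilon\in(0,1)$, let $(b_l)_{l\ge1}$ be dense in $\mathcal H$, and put $b_0=0$. Define the Lipschitz functions
$$g_l(b)=\min\big(1,(2-2\|b-b_l\|/\varepsilon)_+\big),\qquad\chi_l=g_l\prod_{1\le i<l}(1-g_i)\quad(l\ge1),$$
and $\chi_0=\prod_{l=1}^J(1-g_l)$. Then $\sum_{l=0}^J\chi_l=1$, and $\chi_0\to0$ pointwise as $J\to\infty$. Since $Q_\psi(b)\le C\|b\|^\alpha$, we can fix $J$ such that
\begin{equation}\label{part}
\E\sum_{l=0}^J\chi_l(B)Q_\psi(B-b_l)\le C\varepsilon.
\end{equation}

We apply Lemma \ref{dec} to
$$\zeta_n(b,z)-\sum_{l=1}^J\chi_l(b)\zeta_n(b_l,z)=\sum_{l=0}^J\chi_l(b)\big[\zeta_n(b,z)-\zeta_n(b_l,z)\big].$$
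This function has the envelope $e_n(b,z)+C_\varepsilon\delta_n\sum_l|\zeta_n(b_l,z)|$. By Lemma \ref{loc}, its error term is at most $C\mathcal E_n+C_\varepsilon\delta_n(s_n+nF\kappa)$. This is $o(s_n)$, because $\mathcal E_n=o(s_n)$, $\delta_n\to0$ and $\delta_n\kappa=o(n^{-1/2})=o(\sqrt{v_n})$. Lemma \ref{dec}$(ii)$, Jensen's inequality, Lemma \ref{loc}, (\ref{cmt}) and (\ref{part}) now give
$$\limsup_{n\to\infty}\ s_n^{-2}\,\E\Big[G_n(\tilde B_n)-\sum_{l=1}^J\chi_l(\tilde B_n)G_n(b_l)\Big]^2\le C\varepsilon,$$
with $C$ independent of $\varepsilon$.

By (\ref{fidi}), $s_n^{-1}\sum_l\chi_l(\tilde B_n)G_n(b_l)$ converges in law, jointly with $B_n$, to $\sum_l\chi_l(B)G(b_l)$. Given $B=b$, this limit is centered normal. Its standard deviation differs from $Q_\psi(b)^{1/2}$, which is that of $G(b)$, by at most $(\sum_{l=0}^J\chi_l(b)Q_\psi(b-b_l))^{1/2}$. In view of (\ref{part}), the lemma follows by letting $\varepsilon\to0$.\qed

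\end{document}
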